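\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathsf T}
\newcommand{\bR}{\mathbf R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\fl}[1]{\|#1\|_{\flat}}

\title{Polynomial-Time Learning of Random Interacting\\ Fermionic Circuits of Small Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that copies of one output state suffice to learn a random fermionic circuit with logarithmically many interaction layers. The circuit acts on the vacuum of $n$ modes. It alternates unknown, independent Haar-random Gaussian unitaries with $L$ layers of $n/2$ interaction gates of a known, fixed angle $\theta\in(0,\pi/2)$. Let $n$ be large and $L\le a\log n$, for a small constant $a=a(\theta)>0$. For all but an $n^{-10}$ fraction of circuits, single-copy measurements and classical processing return a circuit of the same architecture with infidelity at most $f$, at cost $n^{O(1)}\widetilde O(1/f)$. This range includes circuits with $\Theta(n\log n)$ non-Gaussian gates of constant strength. The quartic cumulant of the output locates every layer, and a loss that we prove locally strongly convex removes the remaining error. Only expectation values are used. Every learner restricted to approximate expectation values needs superpolynomial resources once $L/\log n\to\infty$.
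\end{abstract}

\section{Introduction}
A quantum circuit has few parameters, but its output need not display them in any usable form. Each layer acts on the traces left by the earlier ones, and after enough layers no efficient observer is expected to read them. How many layers can be recovered from copies of the output alone?

For fermions it is natural to count layers of interactions and to allow any quadratic evolution between them. With no interactions the state is Gaussian, and estimating its covariance suffices~\cite{bittel}. Mele and Herasymenko~\cite{mele} learn every state prepared with $t$ interaction gates in time $\mathrm{poly}(n,2^t)$, which is polynomial for $t=O(\log n)$. Recent work reaches one extensive layer, in the form of a structured block-product input followed by a single unknown Gaussian circuit. Heo, Shin and Oh~\cite{heo} treat number-conserving circuits. Amidi, Asadian and Moosavian~\cite{amidi} treat general ones. For the paired input of fermion sampling~\cite{oszmaniec}, they show that fixed-basis quartic measurements reveal a preparation and determine how many such measurements are needed.

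These methods recover one decomposition of the modes into orthogonal blocks. Further interaction layers act in unrelated mode bases and destroy that decomposition. Methods for shallow qubit circuits rest on lattice geometry or light cones~\cite{huang,landau,ahs,kordonowy}, whereas one dense Gaussian layer already connects all modes. Low degree is of little help either. After $L$ layers a Majorana operator can have degree $3^L$, which is a power of $n$ at logarithmic depth. In the analogous Clifford setting, typical circuits have been learned with up to linearly many non-Clifford gates~\cite{aguilar,haug}.

We show that random circuits with up to $a\log n$ full interaction layers can be learned in polynomial time. The gate angle is known and may be any fixed $\theta\in(0,\pi/2)$, the Gaussian layers are independent and Haar distributed, and $a>0$ depends on $\theta$. Every layer leaves its own term in the quartic cumulant, and to leading order the later layers only rescale that term. Four-point correlations therefore retain the whole history of the preparation, including the order of the layers. We know of no earlier polynomial-time guarantee for a growing number of full, fixed-strength interaction layers separated by unknown dense Gaussian circuits. We also prove that the logarithmic order of the depth cannot be improved by a learner that uses only expectation values.

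Section~\ref{sec:setting} defines the ensemble and the measurements. Section~\ref{sec:results} gives the two theorems and the procedure. Their scope is discussed next, and the appendices contain the proofs.

\section{Setting and access}\label{sec:setting}
\subsection{Setting}
\noindent\emph{Modes and gates.}
Let $n$ be even and $d=2n$. The Majorana operators satisfy $\{\gamma_i,\gamma_j\}=2\delta_{ij}$, and $\gamma(v)=\sum_iv_i\gamma_i$. For $R\in O(d)$ the Gaussian unitary $U_R$ is defined up to a phase by $U_R\gamma(v)U_R^\dagger=\gamma(Rv)$. The number operator is $N$. Split the Majorana indices into $d/4$ consecutive \emph{blocks} of four. An interaction layer is
\[
V=\prod_{b=1}^{d/4}e^{\ii\theta\Pi_b/2},\qquad
\Pi_b=\gamma_{4b-3}\gamma_{4b-2}\gamma_{4b-1}\gamma_{4b}.
\]
Up to one-mode phases, each factor is the Hubbard gate $\exp(-2\ii\theta\, n_{2b-1}n_{2b})$, where $n_j$ is the occupation of mode $j$. We write $c=\cos\theta$ and $s=\sin\theta$.

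\medskip\noindent\emph{Target states.}
For $\bR=(R_0,\dots,R_L)\in O(d)^{L+1}$ put
\begin{equation}\label{eq:model}
W(\bR)=U_{R_L}VU_{R_{L-1}}\cdots U_{R_1}VU_{R_0},\qquad \ket\Psi=W(\bR)\ket0 .
\end{equation}
The rotations are independent and Haar distributed. The learner knows $n$, $L$ and $\theta$, and has no prior estimate of any rotation.

\medskip\noindent\emph{Accuracy and computation.}
The learner returns a tuple $\hat\bR$ of the same length. Its infidelity is $1-|\bra\Psi W(\hat\bR)\ket0|^2$. Classical cost is counted in real-arithmetic operations, with matrix exponentials and spectral decompositions charged at polynomial cost. Gates and measurements are ideal.

\subsection{Access models}
\noindent\emph{Single copies.}
The learner receives independent copies of $\ket\Psi$ and cannot run the unknown circuit on other inputs. Our learner uses each copy in one of two ways. It measures a product of two or four Majorana operators in the laboratory basis, or it applies the inverse of a known circuit of the form~\eqref{eq:model} and counts particles.

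\medskip\noindent\emph{Statistical queries.}
A statistical query~\cite{agy} names a Hermitian operator $O$ with $\|O\|\le1$. The answer is any number within a tolerance $\tau$ of $\bra\Psi O\ket\Psi$. Queries may be adaptive, and $O$ need not have low degree or an efficient implementation.

\section{Results}\label{sec:results}
\subsection{Learning at logarithmic interaction depth}
\begin{theorem}[Learning random interacting circuits]\label{thm:learn}
Fix $\theta\in(0,\pi/2)$. There are constants $a,C,n_0>0$, depending only on $\theta$, with the following property. For even $n\ge n_0$ and $1\le L\le a\log n$, there is a set $\mathcal G\subset O(2n)^{L+1}$ of Haar measure at least $1-n^{-10}$. For every $\bR\in\mathcal G$ and all $f,\delta\in(0,1/2]$, the single-copy learner below returns, with probability at least $1-\delta$, a tuple $\hat\bR$ such that
\begin{equation}\label{eq:guarantee}
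\|W(\hat\bR)-W(\bR)\,U\|\le\sqrt f
\end{equation}
in operator norm, for some number-conserving Gaussian unitary $U$. In particular its infidelity is at most $f$. The numbers of copies, gates and classical operations are at most
\[
n^{C}f^{-1}\log^{C}\!\bigl(1/(f\delta)\bigr).
\]
The same guarantee holds if the copies are replaced by $n^C\log(1/f)$ statistical queries of tolerance $n^{-C}\sqrt f$.
\end{theorem}

The factor $U$ in~\eqref{eq:guarantee} includes a global phase. It cannot be avoided, since it fixes the vacuum. Apart from this factor, one output state determines the action of the circuit on every input.

\subsection{A depth limit for statistical queries}
\begin{theorem}[Necessary resources at larger depth]\label{thm:lower}
Fix $\theta\in(0,\pi/2)$. There is $a'=a'(\theta)>0$ such that the following holds for all even $n\ge4$ and all $L\ge1$. Suppose a learner makes at most $q$ statistical queries of tolerance $\tau$. Suppose that, for every valid way of answering, it reports a state of fidelity at least $1/2$ with $\ket\Psi$ with probability at least $1/2$ over $\bR$ and its own randomness. Then
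\[
q/\tau^2\ge a'\exp\bigl(a'\min\{L,n\}\bigr).
\]
\end{theorem}

Thus polynomially many queries of inverse-polynomial tolerance suffice at depth $a\log n$, and do not suffice when $L/\log n\to\infty$.

\subsection{Learning procedure}
Moving all Gaussian layers to the input shows that layer $\ell$ acts in the \emph{frame} $Q_\ell=R_L\cdots R_\ell$. The four columns of a frame $Q$ in one block span an oriented four-dimensional \emph{plane}. Let $\Omega_Q$ be the sum of the volume forms of these planes. Appendix~\ref{app:cumulant} shows that the output covariance is close to $c^{2L}J$, with $J$ orthogonal. It also shows that an explicit linear function of the quartic cumulant, built from $J$, has the form
\begin{equation}\label{eq:F-main}
F\approx\sum_{\ell=1}^L\beta_\ell\,(\Omega_{Q_\ell}-\Omega_{JQ_\ell}),\qquad
\beta_\ell=s\,c^{4L-2\ell-1}(1-c^{4\ell-2}).
\end{equation}
The weights increase at least geometrically with $\ell$. The learner proceeds as follows.
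\begin{enumerate}
\item \emph{Measure.} Estimate all quadratic and quartic Majorana expectations, nonadaptively and in the laboratory basis. Form estimates of $J$ and $F$.
\item \emph{Locate the layers.} For $\ell=L,\dots,1$, find the planes of largest weight by random contractions and power iteration. Discard those of $JQ_\ell$ by a sign test. Assemble the others into a frame and subtract its term from $F$.
\item \emph{Refine.} Undo the estimated circuit on fresh copies and count the remaining particles. Minimize their mean number by projected gradient descent.
\end{enumerate}
The plan of a quartic initialization followed by convex refinement comes from Ref.~\cite{amidi}. Random contractions~\cite{mss}, tensor power iteration~\cite{aghkt} and local losses measured after an inverse circuit~\cite{khatri} are established tools. The new steps are the expansion~\eqref{eq:F-main} with a remainder that is small in operator norm, and the proof that the loss is strongly convex on a ball that the initialization reaches.

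\section{Scope and interpretation}
Theorem~\ref{thm:learn} concerns typical circuits. The paired orbit of Ref.~\cite{amidi} has the form~\eqref{eq:model} with $L=1$, $\theta=\pi/4$ and a special choice of $R_0$. Its worst-case guarantee is therefore not a consequence of ours, and neither is that of Ref.~\cite{mele}. At the excluded angle $\theta=\pi/2$ every weight in~\eqref{eq:F-main} vanishes.

The proof gives a small $a$ and large $C$ and $n_0$. We claim neither an optimal copy count nor tolerance to device noise. Theorem~\ref{thm:lower} applies to statistical queries and does not exclude learners that process individual outcomes in other ways.

\section{Discussion}
Two facts make logarithmic depth accessible. The worst-case estimates in the proof lose only a fixed power of the degree $3^L$. The corrections to~\eqref{eq:F-main} come from diagrams with a loop, and randomness suppresses these by a power of $n$. The gain exceeds the loss as long as $3^L$ is a small power of $n$.

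Depths $K\log n$ with a large constant $K$ remain open. There the term of the first layer falls below our bound on the loop corrections, so the expansion would have to be carried further. Unknown angles that vary from gate to gate are another open case.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\numberwithin{equation}{section}

\section{Frames and cumulant bounds}\label{app:basic}
\noindent\emph{Constants.}
The letter $C$ denotes constants that depend only on $\theta$. Finitely many of them occur in factors $C^L$. We choose $a\le1$ so small that each such factor is at most $d^{1/200}$, and then take $n_0$ large. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

We use Bernstein's inequality~\cite{boas}: an entire function $g$ of exponential type at most $\sigma$ satisfies $\sup_{\mathbb R}|g'|\le\sigma\sup_{\mathbb R}|g|$. By duality it also holds for vector-valued functions. A trigonometric polynomial of degree $k$ has type at most $k$.

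\medskip\noindent\emph{Frames.}
The frames $Q_\ell=R_L\cdots R_\ell$, $0\le\ell\le L$, are independent and Haar distributed. Put
\begin{equation}\label{eq:frames}
\psi_0=U_{Q_0}\ket0,\qquad \psi_\ell=V_\ell\psi_{\ell-1},\qquad V_\ell=U_{Q_\ell}VU_{Q_\ell}^\dagger .
\end{equation}
Then $\psi_L=\Psi$ up to a phase, and $Q_\ell$ is independent of $\psi_{\ell-1}$. If $Q$ has columns $e_i$, then $\Omega_Q=\sum_be_{4b-3}\wedge\dots\wedge e_{4b}$, where $(v_1\wedge\dots\wedge v_4)(u_1,\dots,u_4)=\det[\langle v_p,u_q\rangle]$.

The covariance of a state is the real skew matrix with $\Gamma_{ij}=\ii\langle\gamma_i\gamma_j\rangle$ for $i\ne j$. It obeys $\|\Gamma\|\le1$. The vacuum covariance $J_0$ is orthogonal, and $\psi_0$ has covariance $J=Q_0J_0Q_0^\T$.

A \emph{gauge change} replaces each $Q_\ell$ by $Q_\ell h_\ell$, with $h_\ell$ orthogonal. Here $h_0$ commutes with $J_0$. For $\ell\ge1$, $h_\ell$ permutes the blocks and acts by $SO(4)$ inside them, so $U_{h_\ell}$ commutes with $V$. A gauge change sends $R_\ell$ to $h_{\ell+1}^{-1}R_\ell h_\ell$, with $h_{L+1}=I$. Up to a phase it multiplies $W(\bR)$ on the right by the number-conserving unitary $U_{h_0}$.

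\medskip\noindent\emph{One layer.}
For $i$ in block $b$ put $\tilde\gamma_i=\ii\gamma_i\Pi_b$, so that $\tilde\gamma_1=\ii\gamma_2\gamma_3\gamma_4$. Anticommutation gives
\begin{equation}\label{eq:heis}
V^\dagger\gamma_iV=c\gamma_i+s\tilde\gamma_i,\qquad
V^\dagger\tilde\gamma_iV=c\tilde\gamma_i-s\gamma_i .
\end{equation}
Even monomials inside a block are fixed. The \emph{degree} of an operator is its degree as a Majorana polynomial. Conjugation by $V$ or $V^\dagger$ at most triples it, and Gaussian conjugation preserves it.

\medskip\noindent\emph{Cumulants.}
Let $\phi$ be a state of definite parity. For operators of definite parity, define ordered cumulants recursively by
\begin{equation}\label{eq:cum}
\langle A_1\cdots A_m\rangle=\sum_\pi\mathrm{sgn}(\pi)\prod_{B\in\pi}\kappa\bigl((A_j)_{j\in B}\bigr).
\end{equation}
The sum runs over set partitions. Each part keeps its order, and the sign is that of the induced permutation of the odd operators. Cumulants of odd total parity vanish. We use three consequences of~\eqref{eq:cum}.
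\begin{itemize}
\item[(K1)] If the arguments are products, their cumulant is the sum~\eqref{eq:cum} for the individual factors, restricted to partitions that connect all the arguments. This is the formula of Leonov and Shiryaev~\cite{leonov}. It follows by grouping partitions according to their connected components.
\item[(K2)] With $[A,B\}=AB\mp BA$ the graded commutator,
\[
\kappa(\dots,A,B,\dots)\mp\kappa(\dots,B,A,\dots)=\kappa(\dots,[A,B\},\dots).
\]
Indeed, when (K1) is applied to $AB$ and $BA$, the partitions that separate $A$ from $B$ cancel.
\item[(K3)] For $m\ge2$ the cumulant vanishes if an argument is a scalar, if $A_m\phi$ is a multiple of $\phi$, or if $A_1^\dagger\phi=0$. This follows by induction on $m$.
\end{itemize}
Write $\kappa_m$ for the tensor $\kappa(\gamma_{i_1},\dots,\gamma_{i_m})$. By (K2) and (K3) it is alternating for $m\ge3$. The quartic cumulant $K=\kappa_4$ is real, and for distinct indices
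\begin{equation}\label{eq:K}
K_{ijkl}=\langle\gamma_i\gamma_j\gamma_k\gamma_l\rangle+\Gamma_{ij}\Gamma_{kl}-\Gamma_{ik}\Gamma_{jl}+\Gamma_{il}\Gamma_{jk}.
\end{equation}

\begin{lemma}[Cumulants of an arbitrary circuit]\label{lem:worst}
Let $\phi=W\ket0$, where $W$ is any circuit~\eqref{eq:model} with at most $L$ interaction layers. Let $A$ have definite parity and degree at most $2\cdot3^L$. For $m\le12$,
\[
\sum_{i_1,\dots,i_m}|\kappa(\gamma_{i_1},\dots,\gamma_{i_m},A)|^2\le C^L\|A\|^2 .
\]
In particular $\|\kappa_m\|_F^2\le C^Ld$.
\end{lemma}
\begin{proof}
For a finite family $\mathbf A=(A_\alpha)$ of one parity put $\|\mathbf A\|_{\rm c}=\|\sum_\alpha A_\alpha^\dagger A_\alpha\|^{1/2}$. This is a norm, and $*$-automorphisms preserve it. Suppose all members have degree at most $k$.

\emph{Commutators with all Majoranas.} We first show that
\begin{equation}\label{eq:grad}
\bigl\|([\gamma_i,A_\alpha\})_{i,\alpha}\bigr\|_{\rm c}\le2k\|\mathbf A\|_{\rm c},
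\end{equation}
by a rotation argument as in Ref.~\cite{belp}. Adjoin new Majoranas $\eta_1,\dots,\eta_d$ and substitute $\gamma_i\mapsto\gamma_i\cos t+\eta_i\sin t$. The resulting family is a trigonometric polynomial of degree at most $k$ and has constant norm. Its derivative at zero is $A'_\alpha=\frac12\sum_i\eta_i[\gamma_i,A_\alpha\}$. Bernstein's inequality gives $\|\mathbf A'\|_{\rm c}\le k\|\mathbf A\|_{\rm c}$. Averaging $\sum_\alpha A_\alpha'^\dagger A'_\alpha$ over the automorphisms $\eta_i\mapsto\pm\eta_i$ removes the terms with two different $\eta_i$. This proves~\eqref{eq:grad}.

\emph{Raising and lowering parts.} Put $\Delta=3^L$ and $N_W=WNW^\dagger$. The kernel of $N_W\ge0$ is spanned by $\phi$. Since $W^\dagger A_\alpha W$ has degree at most $k\Delta$,
\[
e^{\ii tN_W}A_\alpha e^{-\ii tN_W}=\sum_{|q|\le k\Delta}e^{\ii qt}A_\alpha^{(q)} .
\]
Each family $\mathbf A^{(q)}$ has degree at most $k\Delta^2$ and norm at most $\|\mathbf A\|_{\rm c}$. Its members shift $N_W$ by $q$. Thus $A_\alpha^{(q)}\phi$ is a multiple of $\phi$ for $q\le0$, and $A_\alpha^{(q)\dagger}\phi=0$ for $q>0$.

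\emph{Induction.} Let $B_m(k)$ be the least constant such that the array $\kappa(\gamma_{i_1},\dots,A_\alpha,\dots,\gamma_{i_m})$ has Euclidean norm at most $B_m(k)\|\mathbf A\|_{\rm c}$, for every such family and every position of $A_\alpha$. Clearly $B_0(k)\le1$. For $m\ge1$ use (K2) to move $A_\alpha^{(q)}$ to the right end if $q\le0$, and to the left end otherwise. The final term vanishes by (K3). Each of the at most $m$ exchanges leaves a cumulant of $m-1$ Majoranas and one operator $[\gamma_i,A_\alpha^{(q)}\}$. By~\eqref{eq:grad},
\[
B_m(k)\le(2k\Delta+1)\,m\,(2k\Delta^2)\,B_{m-1}(k\Delta^2).
\]
For $m\le12$ and $k\le2\Delta$ this is at most a fixed power of $\Delta$. For the last claim take $A=\gamma_i$ and sum over $i$.
\end{proof}

\noindent\emph{Stochastic domination.}
As is common in random matrix theory, we suppress small powers of $d$. Write $x\prec y$ if there is a constant $C$ such that, for all $\iota,r>0$,
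\[
\Prob\{|x|>C^Ld^{\iota}y\}\le d^{-r}\qquad\text{for } d\ge d_0(\theta,\iota,r).
\]
All such bounds are uniform in the indices and in the data on which we condition. They can be multiplied and summed over polynomially many terms.

\begin{lemma}[Tensors on random columns]\label{lem:haar}
Let $T$ be a fixed $p$-linear map into a Hilbert space, with $p\le12$. If $e_1,\dots,e_p$ are distinct columns of a Haar frame, then $\|T(e_1,\dots,e_p)\|\prec d^{-p/2}\|T\|_F$.
\end{lemma}
\begin{proof}
Given the other columns, $e_p$ is uniform on the sphere of a subspace of dimension at least $d-p$. For a linear map $M$ write $\|Me_p\|^2=\sum_j\sigma_j^2\langle w_j,e_p\rangle^2$, with unit vectors $w_j$ and $\sum_j\sigma_j^2=\|M\|_F^2$. Minkowski's inequality gives $\E\|Me_p\|^{2r}\le C_r(\|M\|_F^2/d)^r$. Apply this to one column after another, and then use Markov's inequality with large $r$.
\end{proof}

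\section{The quartic cumulant of a random circuit}\label{app:cumulant}
For a tensor $T$ with four slots, let $\fl T$ be the largest operator norm of a matrix obtained by splitting the slots into two nonempty groups. Then $\fl T\le\|T\|_F$. Applying a matrix $M$ to one slot multiplies $\fl T$ by at most $\|M\|$.

Until Corollary~\ref{cor:profile}, fix a state $\phi$ as in Lemma~\ref{lem:worst} with $\fl K\le C$. Let $Q$ be a Haar frame and write all tensors and Majoranas in this frame. Denote column $\alpha$ of block $b$ by $e_b^\alpha$, and write $i\sim j$ if two indices share a block. Call a tensor \emph{negligible} if $\fl T\prec d^{-1/4}$.

\medskip\noindent\emph{Patterns.}
Multiplying $T_{ijkl}$ by $1[i\sim j]$ does not increase $\fl T$, because this indicator is the mean of $\epsilon_{b(i)}\epsilon_{b(j)}$ over independent signs $\epsilon_b$ of the blocks. Hence restriction to a prescribed \emph{pattern} of block coincidences among the four indices costs at most a constant factor.

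\medskip\noindent\emph{Diagrams.}
By (K1), a cumulant of monomials on disjoint index sets is a signed sum of \emph{diagrams}. A diagram is a connecting partition of the Majorana factors, or \emph{legs}, into parts of even size. Its value is the product of the cumulants of the parts. With $p\le12$ legs and $q$ parts, it is the value on $p$ distinct columns of a fixed tensor of squared norm at most $C^Ld^q$, by Lemma~\ref{lem:worst}. Lemma~\ref{lem:haar} gives
\begin{equation}\label{eq:weight}
\text{value}\prec d^{-w/2},\qquad w=p-q .
\end{equation}
We call $w$ the \emph{weight}. In particular the block-diagonal part of $\Gamma$ has norm $\prec d^{-1/2}$.

\begin{lemma}[Three basic tensors]\label{lem:basic}
Fix labels in $\{1,2,3,4\}$ with $\lambda\ne\nu$ and $\lambda'\ne\nu'$. Put $Y_b=K(e_b^\lambda,e_b^\nu,\cdot,\cdot)$. Put $z_{bb'}=\Gamma(e_b^\lambda,e_{b'}^{\lambda'})\,\Gamma(e_b^\nu,e_{b'}^{\nu'})$ for $b\ne b'$, and $z_{bb}=0$. Define
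\begin{gather*}
\mathsf S_0=\sum_be_b^{\alpha}\otimes e_b^{\beta}\otimes e_b^{\alpha'}\otimes e_b^{\beta'},\qquad
\mathsf S_1=\sum_be_b^{\alpha}\otimes e_b^{\beta}\otimes Y_b,\\
\mathsf S_2=\sum_{b,b'}z_{bb'}\,e_b^{\alpha}\otimes e_b^{\beta}\otimes e_{b'}^{\alpha'}\otimes e_{b'}^{\beta'} .
\end{gather*}
Then $\fl{\mathsf S_0}=1$, and $\mathsf S_1$ and $\mathsf S_2$ are negligible.
\end{lemma}
\begin{proof}
Every flattening of $\mathsf S_0$ is a partial isometry.

\emph{The tensor $\mathsf S_1$.} The squared norm of each flattening is bounded by the norm of the Gram matrix $(\langle Y_b,Y_{b'}\rangle)$ or by that of $\sum_bY_bY_b^\T$. Lemma~\ref{lem:haar} gives $\|Y_b\|_F\prec d^{-1/2}$. Contracting two copies of $K$ over one or two slots gives a tensor of Frobenius norm at most $\fl K\|K\|_F\prec d^{1/2}$. For $b\ne b'$, evaluating it on four distinct columns gives
\[
|\langle Y_b,Y_{b'}\rangle|\prec d^{-3/2},\qquad \|Y_b^\T Y_{b'}\|_F\prec d^{-3/2}.
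\]
The Gram matrix therefore has absolute row sums $\prec d^{-1/2}$. Also $\|\sum_bY_bY_b^\T\|_F^2=\sum_{b,b'}\|Y_b^\T Y_{b'}\|_F^2\prec d^{-1}$.

\emph{The tensor $\mathsf S_2$.} Here $\fl{\mathsf S_2}\le\|z\|$ and $(zz^\T)_{bb}\prec d^{-1}$. By row sums it suffices to prove $(zz^\T)_{bb''}\prec d^{-3/2}$ for $b\ne b''$. Condition on these two blocks. The other columns form a Haar frame of their orthogonal complement, and the entry equals
\[
\Theta(u_1,\dots,u_4)=\sum_{b'\ne b,b''}\langle u_1,e_{b'}^{\lambda'}\rangle\langle u_2,e_{b'}^{\nu'}\rangle\langle u_3,e_{b'}^{\lambda'}\rangle\langle u_4,e_{b'}^{\nu'}\rangle .
\]
The $u_p$ are the projections onto that complement of $\Gamma^\T e$, for four distinct columns $e$ of the two blocks. Their norms are at most one. Lemma~\ref{lem:haar}, applied to $\Gamma\Gamma^\T$ and $\Gamma$, shows that their pairwise inner products are $\prec d^{-1/2}$.

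For any fixed unit vectors, $\Theta\prec d^{-1}$ term by term. For fixed orthonormal vectors, move the random rotation from the frame to the arguments. Then $\Theta$ is a tensor of norm at most $\sqrt d$ evaluated on four Haar columns, so $\Theta\prec d^{-3/2}$.

We may assume that all $u_p$ are nonzero. Let $t$ be the largest absolute inner product of two of the normalized $u_p$. These vectors lie within $Ct$ of an orthonormal quadruple, and $t\prod_p\|u_p\|\prec d^{-1/2}$. Replacing them one at a time by that quadruple gives $\Theta(u_1,\dots,u_4)\prec d^{-3/2}+d^{-1/2}d^{-1}$.
\end{proof}

Let $\Omega^{[r]}$ be the sum, over all choices of $r$ slots, of $\Omega_Q$ with $\Gamma$ applied to the arguments in those slots. Put $\Sigma=\sum_{i<j,\,i\sim j}e_i\wedge e_j\wedge\Gamma e_i\wedge\Gamma e_j$. Each of these is a sum of boundedly many tensors $\mathsf S_0$ with $\Gamma$ on some slots. They are therefore bounded in $\fl\cdot$ by an absolute constant and are Lipschitz in $\Gamma$.

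\begin{lemma}[One random layer]\label{lem:layer}
Apply to $\phi$ an interaction layer in the frame $Q$. In this lemma its angle may be any fixed number in $[0,\pi/2]$, with cosine $c$ and sine $s$. The new covariance and quartic cumulant satisfy
\[
\|\Gamma'-c^2\Gamma\|\prec d^{-1/2},\qquad \fl{K'-c^4K-T}\prec d^{-1/4},
\]
where $T=-sc\,\Omega^{[1]}+sc^3\,\Omega^{[3]}+s^2c^2\,\Sigma$.
\end{lemma}
\begin{proof}
\emph{Internal pairs.} Let $\gamma(He_i)$ be the sum of the three self-contractions of $\tilde\gamma_i$. For example, $\gamma(He_1)=\Gamma_{23}\gamma_4-\Gamma_{24}\gamma_3+\Gamma_{34}\gamma_2$. The matrix $H$ is block diagonal and $\|H\|\prec d^{-1/2}$. Put $\xi_i=\tilde\gamma_i-\gamma(He_i)$ and $M=cI+sH$. By~\eqref{eq:heis} the evolved Majoranas are
\[
x_i=\gamma(Me_i)+s\xi_i .
\]
A cumulant with an argument $\xi_i$ is the sum of those diagrams for $\tilde\gamma_i$ in which no part consists of exactly two of its three legs.

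\emph{Covariance.} If $i\sim j$, then $\Gamma'_{ij}=\Gamma_{ij}$. Otherwise every diagram with a $\xi$ has weight at least three, so
\begin{equation}\label{eq:cov}
\Gamma'_{ij}-(M^\T\Gamma M)_{ij}\prec d^{-3/2}\qquad(i\not\sim j).
\end{equation}
These errors have Frobenius norm $\prec d^{-1/2}$, which proves the first claim. We now treat $K'$ one pattern at a time. All tensors in the claim are alternating, so the indices may be taken distinct.

\emph{Four different blocks.} Expand $K'_{ijkl}=\kappa(x_i,x_j,x_k,x_l)$. The term without $\xi$ is $K$ with $M$ on each slot. It differs negligibly from $c^4K$. A diagram with $r\ge1$ arguments $\xi$ has $4+2r$ legs and weight at least $2+r$. There are at most $d^4$ entries, so by~\eqref{eq:weight} weights five and higher give Frobenius norm $\prec d^{-1/2}$. Three types remain.
\begin{itemize}
\item One $\xi$ and three pairs. Each leg of $\xi$ meets one of the other arguments. For $\xi_1$ these diagrams sum to $-\ii\det[\langle\gamma_p\gamma_m\rangle]=\det[\Gamma_{pm}]$, with rows $p=2,3,4$ and columns $m=j,k,l$. This is $\Omega_Q(e_1,\Gamma e_j,\Gamma e_k,\Gamma e_l)$. Including the factor $s$, the three factors $M$ and the four positions of $\xi$ gives $sc^3\Omega^{[3]}$, up to a negligible tensor.
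\item One $\xi$, a pair and a quadruple. The pair is not internal, and by connectivity it contains a leg of $\xi$. The quadruple contains the other two legs. This is $\mathsf S_1$ with bounded matrices on its slots.
\item Two $\xi$ and four pairs. Exactly two pairs join the two $\xi$, since three would disconnect the diagram and fewer would force an internal pair. This is $\mathsf S_2$ with bounded matrices on its slots.
\end{itemize}

\emph{Exactly one coincidence, $i\sim j$.} Put $D_{ijkl}=\Gamma_{ik}\Gamma_{jl}-\Gamma_{il}\Gamma_{jk}$, and define $D'$ from $\Gamma'$ in the same way. Since $x_ix_j=\gamma_i\gamma_j$, rule (K1) gives
\[
K'_{ijkl}=\kappa(\gamma_i\gamma_j,x_k,x_l)-D'_{ijkl}.
\]
The term of the cumulant without $\xi$ is $K+D$ with $M$ on the last two slots. The tensor $1[i\sim j]K$ is a sum of tensors $\mathsf S_1$. The tensor $1[i\sim j]D$ is a sum of tensors $\mathsf S_0$ with $\Gamma$ on two slots. By the covariance bound, $D$ and $D'$ thus contribute $(c^2-c^4)D=s^2c^2D$, up to a negligible tensor.

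Diagrams with a $\xi$ have weight at least three. At weight three there is a single $\xi$, whose legs meet $\gamma_i$, $\gamma_j$ and the last argument. This is $\mathsf S_2$ with a bounded matrix on one slot. There are $O(d^3)$ entries, so higher weights give Frobenius norm $\prec d^{-1/2}$.

\emph{Two pairs, $i\sim j\not\sim k\sim l$.} Here $K'=K+D-D'$. On this pattern $K$ is of type $\mathsf S_1$ and $D$ is of type $\mathsf S_2$. By~\eqref{eq:cov}, $D'$ equals $D$ with $M$ on all slots, up to $O(d^2)$ entries $\prec d^{-3/2}$. All three tensors are negligible.

\emph{Three indices in one block.} Take the indices $2,3,4$ and $l\not\sim1$. By~\eqref{eq:heis}, $x_2x_3x_4=\ii(s\gamma_1-c\tilde\gamma_1)$. Equation~\eqref{eq:K} gives $K'_{234l}=sc\,\Gamma_{1l}+Z_{1l}$, and likewise for every other triple in a block. Outside the diagonal blocks, the matrix $Z$ is a sum of terms of two kinds. The first are products of bounded matrices with $H$ or with a block-diagonal matrix whose entries are those of $\Gamma$. The second are diagrams of weight at least three. Hence $\|Z\|\prec d^{-1/2}$. The error is a sum of tensors $\mathsf S_0$ with $Z$ on one slot, and is negligible. The main term is $-sc\,\Omega^{[1]}_{234l}$, because $\Omega_Q(e_2,e_3,e_4,\Gamma e_l)=-\Gamma_{1l}$.

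\emph{One block.} Here $K'=K$, which is of type $\mathsf S_1$.

\emph{Removing the restrictions.} By Laplace expansion, $\Sigma$ is the signed sum of $1[i\sim j]D_{ijkl}$ over the six choices of the first two slots. We have thus found each summand of $c^4K+T$ on the pattern with the fewest coincidences that it allows. It remains to check that it is negligible on every other pattern. For $K$, any coincidence gives $\mathsf S_1$. In a summand of $T$, the slots without $\Gamma$ share one block. A further coincidence either puts a slot with $\Gamma$ into that block, or puts two slots with $\Gamma$ together in another block. In the first case one factor $\Gamma$ is replaced by its block-diagonal part. In the second case the tensor is of type $\mathsf S_2$. Both are negligible.
\end{proof}

Let $J_p$ apply $J$ to the argument in slot $p$, and put $\cD=J_1+J_2+J_3+J_4$ and $\cJ=J_1J_2J_3J_4$. Then $\cJ\Omega_Q=\Omega_{JQ}$. Set
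\[
\mu=d^{-2/5},\quad \epsilon_0=d^{-0.23},\quad \alpha_\ell=s\,c^{4L-2\ell-1},\quad \omega_\ell=c^{4\ell-2},\quad \beta_\ell=\alpha_\ell(1-\omega_\ell).
\]

\begin{corollary}[All layers]\label{cor:profile}
Let $\Gamma_\ell$ and $K_\ell$ belong to $\psi_\ell$. With probability at least $1-d^{-11}$:
\begin{itemize}
\item[(a)] $\|\Gamma_\ell-c^{2\ell}J\|\le\mu$ and $\fl{K_\ell}\le C$ for all $\ell\le L$.
\item[(b)] If $P,P'$ project onto planes of two different frames among $Q_1,JQ_1,\dots,Q_L,JQ_L$, then $\|PP'\|\le\mu$.
\item[(c)] Up to errors of at most $\epsilon_0$ in $\fl\cdot$,
\begin{align}
\cD K_L&=-\sum_{\ell=1}^L\alpha_\ell\,\cD^2(\Omega_{Q_\ell}+\omega_\ell\,\Omega_{JQ_\ell}),\label{eq:DK}\\
F:=\tfrac14\cD(1-\cJ)K_L&=\sum_{\ell=1}^L\beta_\ell\,(\Omega_{Q_\ell}-\Omega_{JQ_\ell}).\label{eq:F}
\end{align}
\end{itemize}
\end{corollary}
\begin{proof}
Let $A_0$ be an absolute bound on $\fl T$ and put $A_1=(A_0+1)/(1-c^4)$. Initially $K_0=0$. Condition on the earlier frames and suppose $\fl{K_{\ell-1}}\le A_1$. Except with probability $d^{-13}$, the two errors in Lemma~\ref{lem:layer} are at most $d^{-0.49}$ and $d^{-0.24}$. Then $\fl{K_\ell}\le A_1$ as well, so the same constants apply at every layer. Summing the covariance errors geometrically gives (a). Part (b) follows from Lemma~\ref{lem:haar}, since $\langle e,Je\rangle=0$ for every $e$.

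In the tensor $T$ of layer $\ell$, replace $\Gamma_{\ell-1}$ by $gJ$ with $g=c^{2\ell-2}$. This costs $C\mu$. Now $\Omega^{[1]}=g\cD\Omega_{Q_\ell}$ and $\Omega^{[3]}=-g^3\cD\cJ\Omega_{Q_\ell}$. Also $\cD\Sigma=0$, because each $e\wedge Je$ is invariant under $e^{tJ}$. The later layers multiply $T$ by $c^{4(L-\ell)}$. This proves~\eqref{eq:DK} with error $Cd^{-0.24}$.

The $J_p$ commute and have eigenvalues $\pm\ii$. Where $\cJ=-1$, one of the four signs differs from the other three, so $\cD^2=-4$. Applying $(1-\cJ)/4$ to~\eqref{eq:DK} gives~\eqref{eq:F}.
\end{proof}

\section{Recovering the frames}\label{app:init}
The next two lemmas concern a given alternating tensor
\begin{equation}\label{eq:decode}
F=\sum_{k=1}^mw_k\Omega^{(k)}+\mathcal E,\qquad \fl{\mathcal E}\le\epsilon,\qquad \mu\le\epsilon\le d^{-1/5}.
\end{equation}
Here $\Omega^{(1)},\dots,\Omega^{(m)}$ belong to $m\le2L$ frames that obey Corollary~\ref{cor:profile}(b). The weights satisfy $w_1=w_2=1$, $0<w_k\le c^2$ for $k\ge3$, and $\sum_kw_k\le2/s^2$. In particular $\fl F\le C$. The planes of the first two frames are called \emph{leading}.

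An orthonormal quadruple $v=(v_1,\dots,v_4)$ is \emph{$r$-close} to a plane if $\max_p\|v_p-e_p\|\le r$ for some positively oriented orthonormal basis $(e_p)$ of that plane. Write $\partial_pF(v)$ for the vector obtained from $F(v_1,\dots,v_4)$ by leaving slot $p$ open. Suppose one of four unit vectors $u_p$ lies in a plane of a frame other than frame $k$. With $P_b$ the plane projectors of frame $k$, Hadamard's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:cross}
|\Omega^{(k)}(u_1,\dots,u_4)|\le\sum_b\prod_p\|P_bu_p\|\le\mu .
\end{equation}

\begin{lemma}[Leading planes]\label{lem:planes}
A randomized algorithm with $d^C\log(2/\delta')$ operations returns, except with probability $\delta'$, exactly one quadruple $C\epsilon$-close to each leading plane, and nothing else.
\end{lemma}
\begin{proof}
Let $r_0>0$ be a sufficiently small constant, with $2r_0^2<s^2$.

\emph{Acceptance.} Accept an orthonormal quadruple $v$ if $|F(v)|\ge1-r_0^2$, and orient it so that $F(v)>0$. Let $P$ project onto its span. For each plane $j$ of each frame put $p_j=\frac14\mathrm{Tr}(PP_j)$, and let $w(j)$ be the weight of that frame. The $p_j$ of one frame sum to one. By the arithmetic--geometric mean inequality, the volume form of plane $j$ has absolute value at most $p_j^2$ on $v$.

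Planes with $p_j\le d^{-1/5}$ therefore contribute $o(1)$ to $F(v)$. There are at most $md^{1/5}$ other planes. Their projectors have a sum of norm at most $1+md^{1/5}\mu=1+o(1)$, so their $p_j$ sum to at most $1+o(1)$. Hence
\[
|F(v)|\le\max_jw(j)\,p_j+o(1).
\]
An accepted quadruple thus has $p_j\ge1-2r_0^2$ for a leading plane $j$. It lies within $Cr_0$ of an orthonormal basis of that plane. By~\eqref{eq:cross}, $F=1+o(1)$ on the positively oriented bases, and $F$ is $C$-Lipschitz. So the orientation is correct and $v$ is $Cr_0$-close. Conversely, for a small constant $r_1>0$, every quadruple whose projector is within $r_1$ of that of a leading plane is accepted.

\emph{Candidates.} Draw a $d\times d$ matrix $G$ with independent standard normal entries and form $F[G]=\sum_{k,l}G_{kl}F_{\cdot\cdot kl}$. The candidate consists of its four top left singular vectors. Fix a leading plane with oriented basis $(e_p)$, and put
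\[
S=\tfrac12(e_1e_2^\T-e_2e_1^\T+e_3e_4^\T-e_4e_3^\T).
\]
Then $\|S\|_F=1$, the matrix $2S$ is a partial isometry onto the plane, and $\|F[S]-2S\|\le C\epsilon$ by~\eqref{eq:cross}. Write $G=tS+G'$, with $t$ standard normal and independent of $G'$.

A Gaussian series of skew $d\times d$ matrices obeys $\E\|\sum_jg_jB_j\|\le\sqrt{2\log(2d)}\,\|\sum_jB_jB_j^\T\|^{1/2}$~\cite{tropp}. With Jensen's inequality this gives
\[
\E\|F[G']\|\le\E\|F[G]\|\le\sqrt{2\log(2d)}\,\fl F .
\]
So $\|F[G']\|\le C\sqrt{\log d}$ with probability at least $1/2$. Independently, for any constant $C_1$, the event $t\ge C_1\sqrt{\log d}$ has inverse-polynomial probability. On both events $\|F[G]/t-2S\|\le C/C_1+C\epsilon$. The matrix $2S$ has singular-value gap one. For large $C_1$ the candidate's projector is therefore within $r_1$ of that of the plane. Thus $d^C\log(2/\delta')$ draws give an accepted candidate for every leading plane, except with probability $\delta'$.

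\emph{Power iteration.} Let $v$ be $r$-close to a leading plane, with $r\le Cr_0$. Write $F=\Omega_*+F_*$, where $\Omega_*$ is the volume form of this plane. The vector $\partial_p\Omega_*(v)$ lies in the plane and is within $Cr$ of $e_p$. By~\eqref{eq:cross}, $|F_*|\le C\epsilon$ on unit vectors one of which lies in the plane. Expanding each $v_q$ around $e_q$ gives $\|\partial_pF_*(v)\|\le C(\epsilon+r^3)$. Gram--Schmidt applied to the vectors $\partial_pF(v)$ therefore yields a quadruple that is $C(\epsilon+r^3)$-close.

For small $r_0$, $\lceil\log d\rceil$ repetitions make every accepted candidate $C\epsilon$-close. Distinct planes are almost orthogonal, so duplicates are identified by projector distance below $1/2$.
\end{proof}

Small errors in the individual planes could still add up to a large error in operator norm. Two more steps prevent this.

\begin{lemma}[From planes to a frame]\label{lem:frame}
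Given a quadruple $C\epsilon$-close to each plane of the first frame, polynomially many operations produce an orthogonal matrix within $C\epsilon$ of a gauge of that frame in operator norm.
\end{lemma}
\begin{proof}
Collect the quadruples in a matrix $Q+Z$, where $Q$ is a suitable gauge and each column of $Z$ has norm at most $C\epsilon$. Let $\Phi$ replace each quadruple $v$ by $(\partial_pF(v))_p$. Then $\Phi(Q+Z)$ is the product of a $d\times d^3$ flattening of $F$ with a matrix $S(Q+Z)$. Each column of the latter is a signed tensor product of the three other columns in its block.

A matrix with columns $x_i\otimes y_i$ has norm at most $\|[x_i]_i\|\max_i\|y_i\|$. Expand $S(Q+Z)-S(Q)$ and apply this bound, taking $x_i$ from $Q$ in every term that has such a factor. This gives $\|S(Q+Z)-S(Q)\|\le C(\epsilon+\epsilon^2\|Z\|)$.

In $\Phi(Q)$ the first frame contributes exactly $Q$, and $\mathcal E$ contributes at most $\epsilon$ in norm. The contribution of another frame, written in that frame, has entries that are $3\times3$ minors of the overlap matrix of two planes. They are at most $\mu\|P_bP'_{b'}\|_F^2$ in absolute value. Its absolute row and column sums are thus at most $16\mu$, and so is its norm. Altogether
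\[
\|\Phi(Q+Z)-Q\|\le C(\epsilon+\epsilon^2\|Z\|),
\]
and the column errors remain $O(\epsilon)$. Initially $\|Z\|\le C\sqrt d\,\epsilon$. Since $\sqrt d\,\epsilon^3\le d^{-1/10}$, one application of $\Phi$ gives error at most one, and a second gives $C\epsilon$. Taking the polar factor at most doubles this error.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
Assume the event of Corollary~\ref{cor:profile}. Suppose all quadratic and quartic expectations of $\Psi$ are known within $d^{-3}$. Then $d^C\log(1/\delta)$ operations produce, except with probability $\delta/4$, orthogonal matrices $\bar R_\ell$ with $\max_\ell\|\bar R_\ell-R_\ell\|\le d^{-1/5}$ for some gauge of $\bR$.
\end{lemma}
\begin{proof}
By~\eqref{eq:K} the data give a skew matrix $\hat\Gamma$ and an alternating tensor $\hat K$ within $C/d$ of $\Gamma_L$ and $K_L$ in Frobenius norm.

\emph{The input frame.} Let $\hat J$ be the polar factor of $\hat\Gamma$. It is skew and orthogonal, and $\|\hat J-J\|\le Cc^{-2L}\mu\le\epsilon_0$. Choose an orthogonal $\hat Q_0$ with $\hat Q_0J_0\hat Q_0^\T=\hat J$. The polar factor $S$ of $(I-J\hat J)/2$ satisfies $S\hat J=JS$ and $\|S-I\|\le\epsilon_0$. So $S\hat Q_0$ is a gauge of $Q_0$ within $\epsilon_0$ of $\hat Q_0$. Form $\hat\cD$, $\hat\cJ$ and $\hat F$ from $\hat J$ and $\hat K$.

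\emph{Descending through the layers.} Suppose we hold a tensor within $\eta_\ell\ge\epsilon_0$ of $\sum_{k\le\ell}\beta_k(\Omega_{Q_k}-\Omega_{JQ_k})$ in $\fl\cdot$. By~\eqref{eq:F}, $\hat F$ is such a tensor for $\ell=L$, with $\eta_L=C\epsilon_0$. Divide by $\beta_\ell$, and absorb the minus signs by reversing the orientations of the planes of each $JQ_k$. Since $\beta_{k-1}\le c^2\beta_k$, the result has the form~\eqref{eq:decode} with $\epsilon=\eta_\ell/\beta_\ell$, provided $\epsilon\le d^{-1/5}$. Lemma~\ref{lem:planes} returns the planes of $Q_\ell$ and the reversed planes of $JQ_\ell$.

To separate them, evaluate $\hat\cD\hat K$ on each returned quadruple. We have $\cD^2=-4+2\sum_{p<q}J_pJ_q$. On a basis of either kind of plane, a term with $J_pJ_q$ has arguments in both $Q_\ell$ and $JQ_\ell$, so~\eqref{eq:cross} applies to it for every frame. By~\eqref{eq:DK}, the value is therefore $4\alpha_\ell$ for a plane of $Q_\ell$ and $-4\alpha_\ell\omega_\ell$ for a reversed plane of $JQ_\ell$, up to an error $Cd^{-1/5}$. Both numbers have magnitude at least $C^{-L}$, so the sign identifies the planes of $Q_\ell$.

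Lemma~\ref{lem:frame} now gives $\hat Q_\ell$ within $C\eta_\ell/\beta_\ell$ of a gauge of $Q_\ell$. Subtract $\beta_\ell(1-\hat\cJ)\Omega_{\hat Q_\ell}$ from the tensor that we hold. Since $Q\mapsto\Omega_Q$ is Lipschitz from $\|\cdot\|$ to $\fl\cdot$, the factor $\beta_\ell$ cancels and we may take $\eta_{\ell-1}=C\eta_\ell$.

Finally $\beta_\ell\ge s^3c^{4L}$. Every value of $\epsilon$ and every frame error is thus at most $C^L\epsilon_0\le d^{-1/5}/2$. Take $\delta'=\delta/(4L)$ and return $\bar R_L=\hat Q_L$ and $\bar R_\ell=\hat Q_{\ell+1}^\T\hat Q_\ell$ for $\ell<L$.
\end{proof}

\section{Local geometry and refinement}\label{app:refine}
For a real skew matrix $Y$ put $G(Y)=\frac14\sum_{i,j}Y_{ij}\gamma_i\gamma_j$. Then $U_{e^Y}=e^{G(Y)}$, and the normal form of $Y$ gives $\|G(Y)\|=\frac14\|Y\|_1$. Rule (K1), with $\langle\gamma_i\gamma_j\rangle=(I-\ii\Gamma)_{ij}$, gives
\begin{equation}\label{eq:var}
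\bigl\|(G(Y)-\langle G(Y)\rangle)\phi\bigr\|^2=\tfrac18\|Y\|_F^2+\tfrac18\langle Y,\Gamma Y\Gamma\rangle-\tfrac1{16}\sum_{i,j,k,l}K_{ijkl}Y_{ij}Y_{kl}
\end{equation}
for every state $\phi$ of definite parity. Let $\mathfrak m_0$ consist of the skew matrices that anticommute with $J_0$. For $\ell\ge1$ let $\mathfrak m_\ell$ consist of the skew matrices whose diagonal blocks vanish. Then $\mathfrak m=\bigoplus_\ell\mathfrak m_\ell$ omits the gauge directions. For tuples put $\|Y\|=\max_\ell\|Y_\ell\|$, $\|Y\|_F^2=\sum_\ell\|Y_\ell\|_F^2$ and $\|Y\|_1=\sum_\ell\|Y_\ell\|_1$.

Let $\sigma(Y)$ be the component orthogonal to $\Psi$ of the derivative of the output under $R_\ell\mapsto R_\ell e^{tY_\ell}$. In the notation of~\eqref{eq:frames} it equals $\sigma_L$, where $\sigma_0=\tau_0$ and
\begin{equation}\label{eq:sigma}
\sigma_\ell=V_\ell\sigma_{\ell-1}+\tau_\ell,\qquad
\tau_\ell=\bigl(G(Q_\ell Y_\ell Q_\ell^\T)-\langle G(Q_\ell Y_\ell Q_\ell^\T)\rangle\bigr)\psi_\ell .
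\end{equation}
By~\eqref{eq:var} and Corollary~\ref{cor:profile}(a), $\|\tau_\ell\|\le C\|Y_\ell\|_F$ for every skew $Y_\ell$.

\begin{lemma}[Changes of different layers do not cancel]\label{lem:tangent}
With probability at least $1-2d^{-11}$, the event of Corollary~\ref{cor:profile} holds and, in every gauge, $\|\sigma(Y)\|\ge C^{-L}\|Y\|_F$ for all $Y\in\mathfrak m$.
\end{lemma}
\begin{proof}
The spaces $Q_\ell\mathfrak m_\ell Q_\ell^\T$ do not depend on the gauge, so one gauge suffices. Fix $\ell\ge1$ and condition on earlier frames for which Corollary~\ref{cor:profile}(a) holds up to layer $\ell-1$. Put $\phi=\psi_{\ell-1}$ and work in the frame $Q_\ell$. By~\eqref{eq:heis},
\begin{equation}\label{eq:v}
V_\ell^\dagger\tau_\ell=c^2v_0+cs\,v_1+s^2v_2 .
\end{equation}
Here $v_r$ is the centered action on $\phi$ of the terms with $r$ factors $\tilde\gamma$. In particular $v_2$ comes from $\frac14\sum_{i\not\sim j}(Y_\ell)_{ij}\tilde\gamma_i\tilde\gamma_j$. We use $v_2$ as a test vector.

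\emph{The vector $v_2$ detects layer $\ell$.} Replace the angle of this layer by $\vartheta$. The vectors $v_r$ do not change. Evaluate the squared norm of~\eqref{eq:v} by~\eqref{eq:var} and Lemma~\ref{lem:layer}. The tensor $\Omega^{[1]}$ contributes nothing, because each of its summands has $i\sim j$ or $k\sim l$. Every other main term in that lemma has a factor $\cos^2\vartheta$. Hence, uniformly in $Y_\ell\in\mathfrak m_\ell$,
\[
\|\cos^2\!\vartheta\,v_0+\cos\vartheta\sin\vartheta\,v_1+\sin^2\!\vartheta\,v_2\|^2
=\bigl(\tfrac18+o(1)\bigr)\|Y_\ell\|_F^2+\cos^2\!\vartheta\;p(\cos\vartheta,\sin\vartheta),
\]
where $p$ is a quadratic form that depends on $Y_\ell$. Use the five angles $\vartheta=j\pi/8$, $0\le j\le4$, which determine a binary quartic form. Comparing the coefficients of $\sin^4\vartheta$ and $\cos\vartheta\sin^3\vartheta$ gives
\begin{equation}\label{eq:v2}
\|v_2\|^2=\bigl(\tfrac18+o(1)\bigr)\|Y_\ell\|_F^2,\qquad \mathrm{Re}\langle v_2,v_1\rangle=o(1)\|Y_\ell\|_F^2 .
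\end{equation}

\emph{It is almost orthogonal to the earlier layers.} Fix $k<\ell$. For skew $Z$, let $A_Z$ be $G(Z)$ conjugated by $V_{\ell-1}\cdots V_{k+1}$. This family of operators is independent of $Q_\ell$ and has degree at most $2\cdot3^L$. We claim that
\begin{equation}\label{eq:orth}
\sup_{\|Z\|_F=1}\ \sum_{i\not\sim j}|\kappa(\tilde\gamma_i\tilde\gamma_j,A_Z)|^2\prec d^{-1}.
\end{equation}
In the expansion (K1), the part containing $A_Z$ has $m\in\{2,4,6\}$ of the six legs. The other legs sum to a moment. By~\eqref{eq:weight}, which also holds for disconnected partitions, that moment is $\prec d^{-1/2}$ for two legs and $\prec d^{-1}$ for four.

Regard $\kappa(\gamma_{i_1},\dots,\gamma_{i_m},A_Z)$ as a tensor with values in the linear functionals of $Z$. Lemma~\ref{lem:worst}, applied to each of the $\binom d2$ coordinate generators, bounds its Frobenius norm by $C^Ld$. By Lemma~\ref{lem:haar} its value on distinct columns is $\prec d^{1-m/2}$. The terms with $m=4$ or $6$ are therefore $\prec d^{-3/2}$ for each $(i,j)$, uniformly in $Z$.

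For $m=2$, the variance bound after~\eqref{eq:sigma} and Cauchy--Schwarz give $|\kappa(G(Y),A_Z)|\le C\|Y\|_F\|Z\|_F$ for all skew $Y$. Hence $\sum_{p\ne q}|\kappa(\gamma_p,\gamma_q,A_Z)|^2\le C\|Z\|_F^2$. Each pair $(p,q)$ occurs for $O(d)$ pairs $(i,j)$, with a squared coefficient $\prec d^{-2}$. This proves~\eqref{eq:orth}.

\emph{Backward recursion.} Equation~\eqref{eq:orth} bounds the inner product of $v_2$ with each summand of $\sigma_{\ell-1}$. The case $k=\ell-1$ also bounds its inner product with $v_0$. Take these estimates with failure probability $d^{-13}$ per layer, and put $y=\sum_k\|Y_k\|_F$. With~\eqref{eq:sigma}--\eqref{eq:v2} we obtain
\[
\mathrm{Re}\langle v_2,V_\ell^\dagger\sigma_\ell\rangle\ge\tfrac{s^2}{10}\|Y_\ell\|_F^2-\mu y\|Y_\ell\|_F,\qquad \|v_2\|\le\|Y_\ell\|_F .
\]
Thus $\|Y_\ell\|_F\le Ct_\ell$, where $t_\ell=\|\sigma_\ell\|+\mu y$. This also holds for $\ell=0$, since~\eqref{eq:var} gives $\|\sigma_0\|=\frac12\|Y_0\|_F$. By~\eqref{eq:sigma}, $t_{\ell-1}\le t_\ell+C\|Y_\ell\|_F\le Ct_\ell$. Therefore $y\le C^L(\|\sigma_L\|+\mu y)$. Since $C^L\mu\le1/2$, the claim follows.
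\end{proof}

Let $\mathcal G$ be the event of Lemma~\ref{lem:tangent}. Given the output of Lemma~\ref{lem:init}, write $W_X$ for the circuit with Gaussian layers $U_{\bar R_\ell}e^{G(X_\ell)}$. Define
\[
\cL(X)=\bra\Psi W_XNW_X^\dagger\ket\Psi,\qquad \mathcal B=\{X\in\mathfrak m:\|X\|\le d^{-1/10}\}.
\]

\begin{lemma}[Strong convexity]\label{lem:convex}
Let $\bR\in\mathcal G$ and assume the conclusion of Lemma~\ref{lem:init}. Then $\mathcal B$ contains a point $X_*$ that represents a gauge of $\bR$. Throughout $\mathcal B$, the Hessian of $\cL$ on $\mathfrak m$, in the Frobenius inner product, lies between $d^{-1}I$ and $dI$.
\end{lemma}
\begin{proof}
\emph{The chart contains the target.} Let $\pi$ project the skew matrices onto the orthogonal complement of $\mathfrak m_\ell$. It takes the block-diagonal part for $\ell\ge1$, and $\pi Z=(Z-J_0ZJ_0)/2$ for $\ell=0$. In both cases it is a contraction in operator norm. The map $Z\mapsto\log(e^{Z-\pi Z}e^{\pi Z})$ thus has derivative $I+O(\|Z\|)$, with an absolute constant.

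By the contraction principle, every orthogonal $S$ close enough to $I$ factors as $e^Xh$. Here $X\in\mathfrak m_\ell$, $h$ is a gauge rotation, and $\|X\|+\|h-I\|\le C\|S-I\|$. Start with $h_{L+1}=I$ and factor $\bar R_\ell^\T h_{\ell+1}R_\ell=e^{X_\ell}h_\ell$ for $\ell=L,\dots,0$. Then $\bar R_\ell e^{X_\ell}=h_{\ell+1}R_\ell h_\ell^{-1}$ is a gauge of $\bR$. The resulting point obeys $\|X_*\|\le C^Ld^{-1/5}\le d^{-1/10}$.

\emph{First derivative.} Let $X$ and $Y$ now be arbitrary skew tuples. We have $\partial_Ye^{X_\ell}=e^{X_\ell}Y'_\ell$, with $Y'_\ell=\int_0^1e^{-tX_\ell}Y_\ell e^{tX_\ell}\,dt$. The operator $A=W_X^\dagger\partial_YW_X$ is a sum of conjugates of the $G(Y'_\ell)$. Its degree is at most $2\cdot3^L$, and
\begin{equation}\label{eq:lip}
\|\partial_YW_X\|=\|A\|\le\tfrac14\|Y\|_1 .
\end{equation}
Bernstein's inequality for $e^{\ii tN}Ae^{-\ii tN}$ gives $|\partial_Y\cL|\le\|[A,N]\|\le3^L\|Y\|_1$ at every $X$.

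\emph{Higher derivatives.} The loss is a polynomial of degree at most $3^{L+1}$ in the entries of the $e^{X_\ell}$. For real skew $Z_\ell$ and complex $t$, $\|e^{X_\ell+tZ_\ell}\|\le e^{|\mathrm{Im}\,t|\,\|Z_\ell\|}$. By Duhamel's formula, directional derivatives of the exponential have the same growth. Along the line $X+tZ$, the derivatives of $\cL$ are therefore entire of type at most $3^{L+1}\|Z\|$. Two applications of Bernstein's inequality give, at every $X$,
\[
|\partial_Z\partial_Y\cL|\le C^L\|Z\|\,\|Y\|_1,\qquad
|\partial_{Z'}\partial_Z\partial_Y\cL|\le C^L\|Z'\|\,\|Z\|\,\|Y\|_1 .
\]
Let $\mathsf H$ be the Hessian on all skew tuples. By duality of $\|\cdot\|$ and $\|\cdot\|_1$, the first bound says $\|\mathsf HZ\|\le C^L\|Z\|$. Every eigenvalue of $\mathsf H$ is thus at most $C^L$ in magnitude. Since $\mathsf H$ is symmetric, this bounds its norm for the Frobenius inner product. The same argument for $\partial_{Z'}\mathsf H$ shows that, in this norm, the Hessians at $X$ and $X_*$ differ by at most $C^L\|X-X_*\|$.

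\emph{Curvature at the target.} At $X_*$ the vector $N^{1/2}W_X^\dagger\Psi$ vanishes. Since $N\ge I-\ket0\bra0$,
\[
\partial_Y^2\cL(X_*)=2\|N^{1/2}A\ket0\|^2\ge2\|\sigma(Y')\|^2 .
\]
Here $\|Y'-Y\|_F\le\|X_*\|\,\|Y\|_F$, and the linear map $\sigma$ has norm at most $C\sqrt{L+1}$. Lemma~\ref{lem:tangent} gives $\partial_Y^2\cL(X_*)\ge C^{-L}\|Y\|_F^2$ for $Y\in\mathfrak m$. Across $\mathcal B$ the Hessian changes by at most $C^Ld^{-1/10}$, which is less than half of this lower bound.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:learn}.}
The set $\mathcal G$ has measure at least $1-2d^{-11}\ge1-n^{-10}$. By Hoeffding's inequality, $O(d^{10}\log(d/\delta))$ copies supply the data for Lemma~\ref{lem:init}, except with probability $\delta/4$. If any step meets a singular matrix or a wrong number of planes, return the identity tuple. This does not happen on the events above.

Start from $X=0$. In each round replace $X$ by the Frobenius projection onto $\mathcal B$ of $X-\hat g/d$, where $\hat g$ estimates the gradient of $\cL$ on $\mathfrak m$. The gradient vanishes at $X_*$. By Lemma~\ref{lem:convex}, an exact round multiplies $\|X-X_*\|_F$ by at most $1-d^{-2}$. Allow an error of $\sqrt f/(2d^3)$ per round. After $O(d^2\log(d/f))$ rounds, $\|X-X_*\|_F\le\sqrt f/d$. By~\eqref{eq:lip},
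\[
\|W_X-W_{X_*}\|\le\tfrac14\sqrt{d(L+1)}\,\|X-X_*\|_F\le\sqrt f .
\]
Since $X_*$ represents a gauge of $\bR$, this proves~\eqref{eq:guarantee} for $\hat R_\ell=\bar R_\ell e^{X_\ell}$. Applying both circuits to the vacuum gives the infidelity bound.

It remains to implement a round. Inserting $e^{t\gamma_p\gamma_q/2}$ before one Gaussian layer makes the loss a function $u_0+u_1\cos t+u_2\sin t$. Its derivative at zero is half the difference of its values at $t=\pm\pi/2$, as in the parameter-shift rule~\cite{schuld}. The gradient follows from these $(L+1)\binom d2$ derivatives through the known contraction $Y\mapsto Y'$. Each value of the loss is the mean of a particle count in $[0,n]$, and accuracy $\sqrt f/d^C$ suffices. Hoeffding's inequality, with total failure probability $\delta/2$, gives the stated copy bound. Each trial circuit has $O(Ld^2)$ gates. The projection is a convex program over a spectral-norm ball in a subspace. A feasible solution of the required accuracy takes time polynomial in $d$ and $\log(1/f)$.

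The analysis uses only the accuracy of the estimated expectations. They can therefore be replaced by statistical queries to the Hermitian quadratic and quartic monomials and to the operators $WNW^\dagger/n$ of the trial circuits.\hfill$\square$

\section{Proof of the depth lower bound}\label{app:lower}
We bound the variance of every expectation value and then compare with a state-independent oracle. The second step is the usual route to average-case statistical-query bounds; see Ref.~\cite{west} for such bounds on related ensembles.

\medskip\noindent\emph{A Markov chain on degrees.}
For an index set $S$ let $\gamma_S$ be the ordered monomial. The law of the depth-$\ell$ output of~\eqref{eq:model} is invariant under signed permutations of the Majoranas. Hence $\E\langle\gamma_S\rangle\overline{\langle\gamma_{S'}\rangle}=0$ for $S\ne S'$, and $\E|\langle\gamma_S\rangle|^2=\nu_\ell(|S|)$ depends only on $|S|$.

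Gaussian layers preserve the sum of squared expectations in each degree. Equation~\eqref{eq:heis} therefore gives $\nu_\ell(k)=\E\,\nu_{\ell-1}(k')$, with $k'$ generated as follows. Choose a uniform set of $k$ indices. In every block that it meets in one or three indices, pass to the complement within the block, independently with probability $s^2$. Then $k'$ is the new size.

Put $h(k)=\min\{k,d-k\}$ and $z=2^{-1/2}$. For odd $k$, $\nu_0(k)=0$. For even $k$, counting the nonzero vacuum expectations gives
\[
\nu_0(k)=\binom n{k/2}\Big/\binom{2n}k\le\binom n{k/2}^{-1}\le z^{h(k)} .
\]

\noindent\emph{Drift.}
The chain is symmetric under $k\mapsto d-k$, and always $h(k')\ge h(k)/3$. Let $1\le k\le\varrho d$ for a constant $\varrho\le1/6$, so that $h(k')=k'$. Reveal the $k$ indices one at a time, and let $M$ count those that land in an occupied block. Each does so with conditional probability at most $3k/(d-k)\le4\varrho$. At least $k-2M$ blocks contain exactly one index, and at most $M/2$ contain three. With $u=c^2+s^2z^2<1$,
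\[
\E z^{k'}\le z^k\,\E\bigl[u^{k-2M}z^{-M}\bigr]\le z^k\Bigl[u\Bigl(1+\frac{4\varrho}{zu^2}\Bigr)\Bigr]^k .
\]
Choose $\varrho$ so small that the square bracket on the right is a number $\lambda<1$. Then for every $0<k<d$,
\[
\E z^{h(k')}\le\lambda z^{h(k)}+z^{\varrho d/3}.
\]
Iterating gives $\nu_L(k)\le\nu_*:=\lambda^L+z^{\varrho d/3}/(1-\lambda)$ for $0<k<d$.

\medskip\noindent\emph{Queries.}
Let $O=\sum_So_S\gamma_S$ be a fixed query, so $\sum_S|o_S|^2\le1$. Let $\bar O$ be its expectation in the maximally mixed state with the parity of $\Psi$. This is the contribution of the empty and the full set. The orthogonality above gives $\E|\langle O\rangle-\bar O|^2\le\nu_*$.

Consider the oracle that answers $\bar O$ whenever this is valid, and the true value otherwise. Fix the learner's randomness. For each of the two parities, the answers $\bar O$ determine at most $q$ queries and one report. By Chebyshev's inequality, the actual run follows one of these two transcripts except with probability $2q\nu_*/\tau^2$. Since $\E\ket\Psi\bra\Psi=2^{-n}I$, each of the two reports has fidelity at least $1/2$ with probability at most $2^{1-n}$. Averaging over the learner's randomness gives
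\[
\tfrac12\le2q\nu_*/\tau^2+2^{2-n}.
\]
For $n\ge4$ this forces $q/\tau^2\ge1/(8\nu_*)$, which proves Theorem~\ref{thm:lower}.\hfill$\square$

\end{document}
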